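\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}
\title{The Fence Prior: Exact Thompson Sampling That Is Minimax Optimal\\ at Every Horizon and Asymptotically Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several variants of Thompson sampling, beginning with MOTS, attain the minimax regret $O(\sqrt{KT})$ for $K$-armed bandits with horizon $T$. They do so by clipping or overriding the posterior sample. The best published bound for Thompson sampling itself is $O(\sqrt{KT\log K})$. We close this gap by changing only the prior. We give an explicit prior on the vector of means, independent of $T$, for which exact Thompson sampling has frequentist regret $O(\sqrt{KT})$ at every horizon under subGaussian rewards. The same prior attains the Lai--Robbins constant for Gaussian rewards. Our prior makes the arms dependent, and a symmetric prior cannot avoid this: every proper i.i.d.\ prior has worst-case regret $\Omega(\sqrt{KT\log K})$, even if it is tuned to $K$ and $T$.
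\end{abstract}

\section{Introduction}
In a stochastic bandit problem, a learner repeatedly chooses among $K\ge2$ arms with unknown means $\mu_1,\dots,\mu_K$. In round $t$ it plays an arm $A_t$ and receives a fresh draw from the reward distribution of that arm, which we assume to be 1-subGaussian. Its regret after $T$ rounds is
\begin{equation}
R_\mu(T)=\EE\bigg[\sum_{t=1}^T\Big(\max_{i}\mu_i-\mu_{A_t}\Big)\bigg].
\end{equation}
There are two classical benchmarks. No strategy has worst-case regret of smaller order than $\sqrt{KT}$ \citep{auer2002}, and a strategy of this order is \emph{minimax optimal}. Next, write $\Delta_i=\max_j\mu_j-\mu_i$. A strategy with subpolynomial regret on all unit-variance Gaussian instances satisfies $\liminf_T R_\mu(T)/\log T\ge\sum_{i:\Delta_i>0}2/\Delta_i$ on each of them \citep{lai1985}. A strategy that attains this constant is \emph{asymptotically optimal}.

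Thompson sampling (TS) \citep{thompson1933} fixes a prior on the means and plays each arm with its posterior probability of being the best. We call this rule \emph{exact TS}. \citet{li2012} asked for optimal regret bounds for it. Asymptotic optimality was soon established \citep{kaufmann2012,agrawal2013}. In the worst case, however, \citet{agrawal2017} showed that independent Gaussian priors give regret $\Theta(\sqrt{KT\log K})$.

The factor $\sqrt{\log K}$ was removed by modifying the algorithm. MOTS \citep{jin2021} inflates the posterior variance and clips each sample at a threshold computed from $T$. Its variant MOTS-$\mathcal J$ clips two-sided Rayleigh samples, and is also asymptotically optimal for Gaussian rewards. ExpTS$^+$ \citep{jin2022} and $\epsilon$-TS \citep{jin2023} meet both benchmarks without knowing $T$, by replacing most samples with empirical means. These algorithms do not draw from a posterior, so their guarantees do not apply to exact TS.

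\medskip\noindent\textbf{Main Contributions.}
We construct one prior for each $K$, the \emph{fence prior}, under which exact TS is minimax optimal at all horizons simultaneously (Theorem~\ref{thm:minimax}) and asymptotically optimal (Theorem~\ref{thm:asym}). Compared with the main theorem of \citet{jin2021}, this removes the clipping, the variance inflation, the knowledge of $T$, and the loss in the asymptotic constant. Compared with the best published bounds for exact TS \citep{agrawal2017,jin2022}, it removes the factor $\sqrt{\log K}$. We also prove that every proper i.i.d.\ prior, and a large class of improper ones, must pay that factor (Theorem~\ref{thm:lower}). Table~\ref{tab} summarizes the comparison.

\medskip\noindent\textbf{Notations.}
A variable $X$ is 1-subGaussian if $\EE e^{\lambda(X-\EE X)}\le e^{\lambda^2/2}$ for every real $\lambda$. We write $[K]=\{1,\dots,K\}$ and $\log^+x=\max\{0,\log x\}$, and label the arms so that arm $1$ is optimal. The standard normal density and distribution function are $\varphi$ and $\Phi$. The points of a finite set $y\subset\RR$ are listed as $y_{(1)}>y_{(2)}>\cdots$. Probability conditional on the history before round $t$ is $\PP_t$. The letter $C$ denotes universal constants.

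\begin{table}[ht]
\centering\small
\caption{TS and its variants. The minimax ratio is the order of the worst-case bound divided by $\sqrt{KT}$. An anytime algorithm does not use $T$. The reward classes differ between rows.}\label{tab}
\smallskip
\begin{tabular}{lccccl}
\toprule
&Exact TS&Anytime&Minimax Ratio&Asym.\ Optimal&Reference\\
\midrule
Gaussian prior&Yes&Yes&$\sqrt{\log K}$&--&\citet{agrawal2017}\\
Flat prior&Yes&Yes&$\sqrt{\log K}$&Yes&\citet{jin2022}\\
MOTS&No&No&$1$&No&\citet{jin2021}\\
MOTS-$\mathcal J$&No&No&$1$&Yes&\citet{jin2021}\\
ExpTS$^+$&No&Yes&$1$&Yes&\citet{jin2022}\\
$\epsilon$-TS&No&Yes&$1$&Yes&\citet{jin2023}\\
\midrule
Fence prior&Yes&Yes&$1$&Yes&Theorems~\ref{thm:minimax}, \ref{thm:asym}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
Among index policies, the minimax rate was first attained by MOSS \citep{audibert2009}, which has an anytime version \citep{degenne2016}. Both kl-UCB$^{++}$ \citep{menard2017} and Ada-UCB \citep{lattimore2018} combine this rate with asymptotic optimality. Ada-UCB is also sub-UCB, meaning that its regret is $O(\sum_{i:\Delta_i>0}(\Delta_i+\Delta_i^{-1}\log T))$. We do not claim that property here. Other randomized rules include Maillard sampling \citep{bian2022,qin2025} and the profile-likelihood method MINTS \citep{wang2026}. The worst-case bounds in those papers contain the factor $\sqrt{\log K}$.

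The closest works are \citet{jin2021,jin2022,jin2023}, and our construction uses two of their ideas. One is to cap the samples. The other is that the exploration probability of each arm can be divided by $K$ without harming the minimax rate. Our contribution is a fixed prior whose posterior produces both effects at the right location and scale. To control underestimation of the best arm, we follow the odds argument of \citet{agrawal2017}, with the truncation of \citet{jin2022} and the peeling of \citet{audibert2009}. The new part of the analysis is the control of overestimation.

The frequentist regret of TS is known to be sensitive to the prior \citep{honda2014,liu2016}. In contrast, its Bayesian regret for bounded rewards is $O(\sqrt{KT})$ under every prior \citep{bubeck2013}. That bound is an average over the prior, whereas ours holds for each instance.

\section{Exact Thompson Sampling Algorithm}
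\subsection{General posterior sampling strategy}
Throughout, the learner models the rewards of arm $j$ as i.i.d.\ $\cN(\theta_j,1)$ and puts a prior $\Pi$ on $\theta\in\RR^K$. Algorithm~\ref{alg} is the resulting rule. As with the usual flat prior, an improper prior is started by playing each arm once. All other rounds are called \emph{sampling rounds}.

\begin{algorithm}[ht]
\caption{Exact Thompson sampling}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a prior $\Pi$ on $\RR^K$.
\STATE If $\Pi$ is improper, play every arm once.
\FOR{each remaining round $t$}
\STATE Draw $\theta(t)$ from the posterior of $\Pi$ given all rewards so far.
\STATE Play $A_t=\arg\max_j\theta_j(t)$, breaking ties uniformly at random.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Thompson sampling using the fence prior}
For a set $y$ of at most $K$ real numbers and for $z\in\RR$, define
\begin{equation}\label{eq:prior}
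F(z,y)=\frac1K\sum_{\substack{u,v\in y\\u<v}}\frac{v-u}{\max\{z,v\}-u},\qquad
w_k(y)=K^{1-k}e^{F(y_{(k)},y)},\qquad
\rho(y)=\sum_{k=1}^{|y|}w_k(y).
\end{equation}
We identify a vector $\theta$ with the set of its coordinates, which are distinct almost everywhere. The fence prior comes in two versions.
\begin{itemize}
\item The \emph{flat version} is $\Pi(\mathrm d\theta)=\rho(\theta)\dd\theta$.
\item The \emph{proper version} is the probability measure $\Pi(\mathrm d\theta)\propto\rho(\theta)e^{-\|\theta\|^2/2}\dd\theta$.
\end{itemize}
Each fraction in the sum defining $F$ lies in $(0,1]$ and is nonincreasing in $z$. Hence $0\le F\le K/2$ and $1\le\rho\le2e^{K/2}$. Moreover, $\rho$ is unchanged when the same increasing affine map is applied to all coordinates.

In the proper version, we regard the Gaussian factor as one fictitious observation of each arm, with value $0$. In either version, let $n_j(t)\ge1$ be the number of observations of arm $j$ before sampling round $t$, and let $\hat\mu_j(t)$ be their average. Let $\hat\mu_{js}$ be the average of its first $s$ observations, with all rewards drawn in advance. The posterior in round $t$ is proportional to
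\begin{equation}\label{eq:post}
\rho(\theta)\prod_{j=1}^KQ_j(\mathrm d\theta_j),\qquad Q_j=\cN\big(\hat\mu_j(t),1/n_j(t)\big).
\end{equation}

Given $\theta$, we define an auxiliary variable $M$, the \emph{fence}, which equals $\theta_{(k)}$ with probability $w_k(\theta)/\rho(\theta)$. It explains the design. Each coordinate above the fence costs a factor $1/K$, so the fence acts as a soft cap. The factor $e^F$ pushes the cap down towards the bulk of the samples. Any one arm changes $F$ by at most $1$, which limits the damage to the best arm. Finally, $F$ involves only ratios of distances, so no scale has to be tuned to the horizon.

\section{Theoretical Analysis}
\subsection{Regret of the fence prior for subGaussian rewards}
Our main result is the worst-case bound.

\begin{theorem}[Minimax optimality at every horizon]\label{thm:minimax}
Suppose that the rewards of each arm $i$ are 1-subGaussian with mean $\mu_i$. For every $K\ge2$, $\mu\in\RR^K$ and $T\ge1$, Algorithm~\ref{alg} with the flat fence prior satisfies
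\[
R_\mu(T)\le C\sqrt{KT}+\sum_{i=2}^K\Delta_i .
\]
With the proper fence prior, it satisfies $R_\mu(T)\le C\sqrt{KT}$ for every $\mu\in[-1,1]^K$ and $T\ge1$.
\end{theorem}

The sum of gaps is the cost of the initial plays, and it also appears in the bound for MOTS. The proper version has no forced plays.

\begin{remark}
If the factor $\rho$ is deleted, the proper version becomes the Gaussian-prior algorithm of \citet{agrawal2017}, whose worst-case regret is of order $\sqrt{KT\log K}$. The improvement is therefore due to $\rho$ alone.
\end{remark}

The same prior loses nothing in the asymptotic constant.

\begin{theorem}[Asymptotic optimality]\label{thm:asym}
For either version of the fence prior, and for 1-subGaussian rewards with any means $\mu\in\RR^K$,
\[
\limsup_{T\to\infty}\frac{R_\mu(T)}{\log T}\le\sum_{i:\Delta_i>0}\frac2{\Delta_i}.
\]
For unit-variance Gaussian rewards, the limit exists and equals the right-hand side.
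\end{theorem}

\subsection{Regret of i.i.d.\ priors for Gaussian rewards}
One might hope to obtain Theorem~\ref{thm:minimax} from a well-chosen one-dimensional prior, used independently for every arm. The next theorem rules this out. It allows atoms, heavy tails, the flat prior, and dependence on the horizon.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $K_0$ such that the following holds for $K\ge K_0$ and $T\ge K\log K$. Let $\pi$ be a nonzero Borel measure on $\RR$ with $\int e^{-|x|}\pi(\mathrm dx)<\infty$, possibly depending on $K$ and $T$. There is a unit-variance Gaussian instance with $\sum_i\Delta_i\le K$ on which Algorithm~\ref{alg} with prior $\pi^{\otimes K}$ satisfies
\[
R_\mu(T)\ge\frac1{600}\sqrt{KT\log K}.
\]
If $\pi$ is a probability measure with $\pi([-\frac14,\frac14])\ge\exp(-\sqrt{T/(K\log K)})$, the instance can be chosen in $[-1,1]^K$.
\end{theorem}

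\section{Proof of the Minimax Optimality of the Fence Prior}
We state four lemmas and then prove Theorem~\ref{thm:minimax}. The lemmas and the other theorems are proved in the appendix. In this section we assume $\mu\in[-1,1]^K$ when the proper version is used. The first lemma is a standard maximal inequality, with a factor $2$ that accounts for the fictitious observation.

\begin{lemma}\label{lem:conc}
For every arm $j$, every $n\ge1$ and every $x>0$,
\[
\PP(\exists s\ge n:\hat\mu_{js}\ge\mu_j+x)\le2e^{-nx^2/2},\qquad
\PP(\exists s\ge n:\hat\mu_{js}\le\mu_j-x)\le2e^{-nx^2/2}.
\]
\end{lemma}

The second lemma describes the effect of a single coordinate. Write $V_b(y)=\sum_{k:y_{(k)}>b}w_k(y)$, so that $\PP(M>b\mid\theta)=V_b(\theta)/\rho(\theta)$.

\begin{lemma}\label{lem:insert}
Let $y$ be a set of $K-1$ real numbers, let $x\notin y$, and let $b\in\RR$. Then
\begin{align}
\rho(y)/K\le\rho(y\cup\{x\})&\le2e\,\rho(y),\label{eq:osc}\\
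V_b(y)\le V_b(y\cup\{x\})&\le e\,V_b(y)&&\text{if }x\le b,\label{eq:below}\\
V_b(y\cup\{x\})&\le e\big(e^{F(x,y)}+V_b(y)/K\big)&&\text{if }x>y_{(1)}.\label{eq:above}
\end{align}
In particular, under \eqref{eq:post}, the conditional law of $\theta_j$ given the other coordinates has a density with respect to $Q_j$ whose values differ by a factor of at most $2eK$. This density is at most $2eK$.
\end{lemma}

The third lemma controls underestimation. Let $U(\epsilon)$ be the expected number of sampling rounds $t\le T$ with $\max_j\theta_j(t)\le\mu_1-\epsilon$.

\begin{lemma}\label{lem:under}
For $\epsilon\ge\sqrt{K/T}$,
\[
U(\epsilon)\le\frac{CK}{\epsilon^2}\Big(1+\log\frac{T\epsilon^2}K\Big)^{3/2}.
\]
Moreover, for every fixed $\epsilon>0$, $U(\epsilon)$ is bounded as $T\to\infty$.
\end{lemma}

The last lemma controls overestimation in a single draw, and is the main step. A union bound over the arms would need each of them to have precision of order $\log K$. The lemma replaces $\log K$ by $\log(3K/|S|)$, where $S$ is a set of well-sampled arms with similar empirical means.

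\begin{lemma}[One posterior draw]\label{lem:key}
Let $\theta$ have law proportional to $\rho(\theta)\prod_jQ_j(\mathrm d\theta_j)$, where $Q_j=\cN(m_j,1/\lambda_j)$ with arbitrary $m_j\in\RR$ and $\lambda_j>0$. Let $A=\arg\max_j\theta_j$ and $L\ge1$, and put
\[
S=\{j:|m_j|\le1,\ \lambda_j\ge L\},\qquad W=\sum_{j:|m_j|\le1}\min\{\lambda_j,\log K\}.
\]
Call arm $j$ \emph{safe} if $j\in S$ and at least one of the following holds:
\begin{enumerate}
\item[(a)] $\lambda_j\ge L+2\log K$;
\item[(b)] $\lambda_j\ge L+2\log(3K/|S|)$ and $W\ge K+2L$.
\end{enumerate}
Then $\PP(A\text{ is safe and }\theta_A\ge10)\le15e^{-L}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\delta=\sqrt{K/T}$. Let $N(\epsilon)$ be the expected number of sampling rounds $t\le T$ with $11\epsilon\le\Delta_{A_t}\le12\epsilon$. Every $\Delta\ge0$ equals $132\int_0^\infty\ind\{11\epsilon\le\Delta\le12\epsilon\}\dd\epsilon$. Hence
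\begin{equation}\label{eq:decomp}
R_\mu(T)\le\sum_{i=2}^K\Delta_i+132\,T\delta+132\int_\delta^\infty N(\epsilon)\dd\epsilon,
\end{equation}
and the first term is absent for the proper version.

Fix $\epsilon\ge\delta$ and set
\[
L=1+\log(T\epsilon^2/K),\qquad a=\mu_1-\tfrac{23}2\epsilon,\qquad B=\{j:|\mu_j-a|\le\epsilon/2\}.
\]
Thus $N(\epsilon)$ counts plays of arms in $B$. By affine invariance of $\rho$, the vector $((\theta_j(t)-a)/\epsilon)_j$ has, under $\PP_t$, the law in Lemma~\ref{lem:key} with
\[
m_j(t)=\frac{\hat\mu_j(t)-a}\epsilon,\qquad\lambda_j(t)=\epsilon^2n_j(t).
\]
Define $S_t$, $W_t$ and the safe arms of round $t$ from these parameters. They are determined by the history before round $t$. Since $a+10\epsilon<\mu_1-\epsilon$,
\begin{equation}\label{eq:split}
N(\epsilon)\le U(\epsilon)
+\underbrace{\EE\sum_t\ind\{A_t\text{ is safe},\ \theta_{A_t}(t)\ge a+10\epsilon\}}_{I_1}
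+\underbrace{\EE\sum_t\ind\{A_t\in B,\ A_t\text{ is not safe}\}}_{I_2},
\end{equation}
where the sums run over sampling rounds $t\le T$.

\medskip\noindent\textbf{Bounding term $I_1$:} Lemma~\ref{lem:key} gives $I_1\le15Te^{-L}\le15K/\epsilon^2$.

\medskip\noindent\textbf{Bounding term $I_2$:} We count along each sample path. Note that each pair $(j,s)$ with $s\ge1$ occurs at most once as $(A_t,n_{A_t}(t))$.

For $j\in B$, let $\tau_j$ be the last $s$ with $|\hat\mu_{js}-\mu_j|>\epsilon/2$, or $0$ if there is none. Lemma~\ref{lem:conc} gives
\[
\EE\tau_j\le\sum_{s\ge1}4e^{-s\epsilon^2/8}\le32/\epsilon^2.
\]
Call $j\in B$ \emph{mature} in round $t$ if $n_j(t)>\tau_j$ and $\lambda_j(t)\ge L$. A mature arm stays mature and belongs to $S_t$. We divide the plays counted by $I_2$ into three classes.

\emph{Class 1: the played arm is not mature.} Arm $j$ has at most $\tau_j+L/\epsilon^2$ such plays. Their expected total is at most $33KL/\epsilon^2$.

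\emph{Class 2: the played arm $j$ is mature and $\lambda_j(t)<L+2\log(3K/|S_t|)$.} Order the arms by the time at which they mature, breaking ties arbitrarily. Once the $i$-th arm in this order is mature, $|S_t|\ge i$. That arm therefore has at most $(L+2\log(3K/i))/\epsilon^2$ plays in this class. Since $\sum_{i=1}^K\log(K/i)\le K$, the total is at most
\[
K(L+2\log3+2)/\epsilon^2\le6KL/\epsilon^2.
\]

\emph{Class 3: all remaining plays.} Here the played arm $j$ is mature and satisfies the first inequality in (b), but it is not safe. Hence $W_t<K+2L$ and $\lambda_j(t)<L+2\log K$. If this class is nonempty, let $t^*$ be its last round. Any arm $j$ played in this class is mature in round $t^*$, so it contributes to $W_{t^*}$. Its number of plays in the class is at most
\[
\frac{\min\{\lambda_j(t^*),\,L+2\log K\}}{\epsilon^2}\le\frac{L+2\min\{\lambda_j(t^*),\log K\}}{\epsilon^2}.
\]
The total is at most $(KL+2W_{t^*})/\epsilon^2\le(KL+2K+4L)/\epsilon^2\le5KL/\epsilon^2$.

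\medskip
The three classes give $I_2\le44KL/\epsilon^2$. With Lemma~\ref{lem:under} and \eqref{eq:split}, we get $N(\epsilon)\le CKL^{3/2}/\epsilon^2$. Therefore
\[
\int_\delta^\infty N(\epsilon)\dd\epsilon\le\frac{CK}\delta\int_1^\infty\frac{(1+2\log u)^{3/2}}{u^2}\dd u.
\]
The last integral is finite and $K/\delta=T\delta=\sqrt{KT}$, so \eqref{eq:decomp} proves the theorem.
\end{proof}

\section{Conclusion and Future Work}
Exact Thompson sampling with a single explicit prior on the means is minimax optimal at every horizon and asymptotically optimal. No proper i.i.d.\ prior achieves the minimax rate, even at one known horizon.

Our results concern regret, and we make no claim of computational efficiency or empirical advantage. An exact draw from \eqref{eq:post} is obtained by proposing from $\prod_jQ_j$ and accepting with probability $\rho(\theta)/(2e^{K/2})$, but this can take time exponential in $K$. Finding a fast sampler is a natural next step. We also leave open whether a prior on the means can be sub-UCB in addition, whether the construction extends to Bernoulli likelihoods, and whether Theorem~\ref{thm:lower} holds for product priors with unequal marginals.

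\appendix
\section{Proofs of Theorems}
\subsection{Proof of Theorem~\ref{thm:asym}}
Fix an arm $i$ with $\Delta_i>0$. Let $0<\epsilon<\Delta_i/2$ and $n=2\log T/(\Delta_i-2\epsilon)^2$. Every sampling round in which $i$ is played falls into one of four cases.
\begin{enumerate}
\item $\max_j\theta_j(t)\le\mu_1-\epsilon$. The expected number of these rounds is at most $U(\epsilon)$.
\item $\hat\mu_i(t)>\mu_i+\epsilon$. By Lemma~\ref{lem:conc}, the expected number is at most $\sum_{s\ge1}2e^{-s\epsilon^2/2}\le4/\epsilon^2$.
\item $n_i(t)<n$. There are at most $n$ such plays.
\item $n_i(t)\ge n$, $\hat\mu_i(t)\le\mu_i+\epsilon$ and $\theta_i(t)>\mu_1-\epsilon$. Under the first two conditions, Lemma~\ref{lem:insert} and the bound $1-\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$ give
\[
\PP_t(\theta_i(t)>\mu_1-\epsilon)\le eK\,e^{-n(\Delta_i-2\epsilon)^2/2}=eK/T.
\]
\end{enumerate}
The expected number of plays of arm $i$ is thus at most
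\[
\frac{2\log T}{(\Delta_i-2\epsilon)^2}+U(\epsilon)+\frac4{\epsilon^2}+eK+1.
\]
By Lemma~\ref{lem:under}, all terms but the first are bounded in $T$. Divide by $\log T$, let $T\to\infty$, and then let $\epsilon\to0$.

For the proper version with means outside $[-1,1]$, the proof of Lemma~\ref{lem:conc} gives the prefactor $\max_je^{\mu_j^2/2}$ in place of $2$. This changes only the bounded terms above. Finally, for Gaussian rewards the matching lower bound is the theorem of \citet{lai1985} stated in the introduction. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
In this proof there are no fictitious observations, and $K$ is larger than a suitable universal constant. Put
\[
\Delta=\frac1{60}\sqrt{\frac{K\log K}T}\le\frac1{60},\qquad n_0=\Big\lfloor\frac1{16\Delta^2}\Big\rfloor+1,
\]
so that $2\le n_0\le T/4$.

\medskip\noindent\textbf{Choice of the instance.}
The function $f(x)=e^{-|x|/\Delta}\pi([x,x+\Delta])$ is bounded and not identically zero. Choose $a$ with $f(a)\ge\frac12\sup f$, and let $p=\pi([a,a+\Delta])>0$. Then
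\begin{equation}\label{eq:regular}
\pi([x,x+\Delta])\le2p\,e^{|x-a|/\Delta}\qquad\text{for all }x.
\end{equation}
Take $\mu_1=a-\Delta$ and $\mu_j=a-2\Delta$ for $j\ge2$.

Under the additional hypothesis of the theorem, $\pi([-\frac14,\frac14])\ge e^{-1/(4\Delta)}$. Covering this interval by at most $1/\Delta$ intervals of length $\Delta$ gives $\sup f\ge\Delta e^{-1/(2\Delta)}$. For $|x|>3/4$ we have $f(x)\le e^{-3/(4\Delta)}<\frac12\Delta e^{-1/(2\Delta)}$. So in that case $|a|\le3/4$ and $\mu\in[-1,1]^K$.

From now on we use only \eqref{eq:regular}, and we translate the prior and the means so that $a=0$.

\medskip\noindent\textbf{An event of constant probability.}
Let $E$ be the event that arm $1$ is not among the first $\lfloor K/2\rfloor$ arms to receive an $n_0$-th play within the $T$ rounds. This includes the case that it never receives one. If all means were $-2\Delta$, symmetry would give $\PP(E)\ge1/2$. The event $E$ depends on the rewards of arm $1$ only through the first $n_0-1$ of them. By Pinsker's inequality, raising $\mu_1$ by $\Delta$ changes its probability by at most $\frac12\Delta\sqrt{n_0-1}\le\frac18$. So $\PP(E)\ge3/8$ on our instance.

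Call an arm $j\ge2$ \emph{irregular} if $|\hat\mu_{js}-\mu_j|>16\Delta$ for some $s\ge n_0$. By Lemma~\ref{lem:conc} this has probability at most $4e^{-8}$. Let $G$ be the event that $E$ holds, at most $K/8$ arms are irregular, and $\hat\mu_{1s}\le-\Delta/2$ for all $s\ge T/4$. By Markov's inequality and Lemma~\ref{lem:conc},
\[
\PP(G)\ge\tfrac38-32e^{-8}-2e^{-T\Delta^2/32}\ge\tfrac13.
\]

Call $j\ge2$ \emph{active} in round $t$ if $n_0\le n_j(t)\le8T/K$ and $|\hat\mu_j(t)|\le18\Delta$. Let $D_t$ be the event that $n_1(t)\ge T/4$, $\hat\mu_1(t)\le-\Delta/2$, and at least $K/5$ arms are active. It is determined before round $t$. At most $K/8$ arms are played more than $8T/K$ times, and $\lfloor K/2\rfloor-K/4\ge K/5$. Hence, on $G$, the event $D_t$ holds in every round $t\le T$ with $n_1(t)\ge T/4$.

\medskip\noindent\textbf{Arm $1$ is rarely played on $D_t$.}
Fix a history in $D_t$ and omit $t$ from the notation. The posterior coordinates are independent, and $\theta_j$ has density proportional to $\ell_j(x)=e^{-n_j(x-\hat\mu_j)^2/2}$ with respect to $\pi$. For an active arm $j$, we have $1/16\le n_j\Delta^2\le(\log K)/450$. Using \eqref{eq:regular},
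\[
\int_{[0,\Delta]}\ell_j\dd\pi\ge p\,e^{-n_j(19\Delta)^2/2}\ge\frac p{\sqrt K},\qquad
\int\ell_j\dd\pi\le2p\sum_{k\in\mathbb Z}e^{|k|-\max\{|k|-19,\,0\}^2/32}=:C_0\,p.
\]
Thus $\PP_t(\theta_j\ge0)\ge q:=1/(C_0\sqrt K)$, where $C_0$ is universal. For $x\ge0$ and $K\ge1152$, we also have
\[
\frac{\mathrm d}{\mathrm dx}\log\frac{\ell_j(x)}{\ell_1(x)}=n_j\hat\mu_j-n_1\hat\mu_1+(n_1-n_j)x\ge-\frac{144T\Delta}K+\frac{T\Delta}8\ge0.
\]
So the law of $\theta_j$ given $\theta_j\ge0$ stochastically dominates the law of $\theta_1$ given $\theta_1\ge0$.

Condition on which coordinates are nonnegative, and let $Y$ be the number of active arms among them. If $\theta_1<0$, arm $1$ can be played only when $Y=0$. If $\theta_1\ge0$, replace these $Y$ competitors by independent copies of $\theta_1$ and delete all the others. This can only increase the chance that arm $1$ is played, and it makes that chance $1/(Y+1)$. A binomial variable $Y'$ with parameters $(m,q)$ satisfies $\EE[1/(Y'+1)]\le1/((m+1)q)$. Consequently, on $D_t$,
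\[
\PP_t(A_t=1)\le\frac5{Kq}=\frac{5C_0}{\sqrt K}.
\]

On $G$, arm $1$ is played at most $T/4+1+\sum_t\ind\{D_t,\ A_t=1\}$ times. Therefore
\[
R_\mu(T)\ge\Delta\bigg(\frac13\Big(\frac{3T}4-1\Big)-\frac{5C_0T}{\sqrt K}\bigg)\ge\frac{\Delta T}{10}=\frac{\sqrt{KT\log K}}{600}.
\]
This proves the theorem. \qed

\section{Proofs of Supporting Lemmas}
\subsection{Proof of Lemma~\ref{lem:conc}}
For either choice of sign, $Z_s=\exp(\pm xs(\hat\mu_{js}-\mu_j)-sx^2/2)$, $s\ge1$, is a nonnegative supermartingale. If the first observation is a reward, then $\EE Z_1\le1$. If it is the fictitious $0$, then $Z_1=e^{\mp x\mu_j-x^2/2}\le e^{\mu_j^2/2}\le2$. On the event in question, some $Z_s$ is at least $e^{nx^2/2}$. The maximal inequality for nonnegative supermartingales gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:insert}}
Adding $x$ creates $K-1$ new pairs, so $0\le F(z,y\cup\{x\})-F(z,y)\le1$ for every $z$. Hence the term of $\rho(y\cup\{x\})$ whose fence is $y_{(k)}$ lies in
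\[
[\,w_k(y),\ e\,w_k(y)\,]\quad\text{if }x<y_{(k)},\qquad
[\,w_k(y)/K,\ e\,w_k(y)/K\,]\quad\text{if }x>y_{(k)}.
\]
The one remaining term has fence $x$. It is at most $eK^{1-k}e^{F(x,y)}$, where $k$ is the rank of $x$ in $y\cup\{x\}$. These observations give \eqref{eq:below}, \eqref{eq:above} and the lower bound in \eqref{eq:osc}.

If $k\le K-1$, then $x>y_{(k)}$, and monotonicity of $F$ bounds the remaining term by $e\,w_k(y)$. If $k=K$, then $F(x,y)=F(y_{(K-1)},y)$, since all fractions in both sums equal $1$. The remaining term is then at most $e\,w_{K-1}(y)$. This gives the upper bound in \eqref{eq:osc}.

The conditional density of $\theta_j$ with respect to $Q_j$ is proportional to $x\mapsto\rho(y\cup\{x\})$, where $y$ is the set of the other coordinates. The last two claims follow from \eqref{eq:osc} and the fact that this density integrates to $1$. \qed

\subsection{Proof of Lemma~\ref{lem:under}}
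Let $b=\mu_1-\epsilon$, $\xi_s=\sqrt s\,(b-\hat\mu_{1s})$ and $h=\Phi/(1-\Phi)$. In a round with $n_1(t)=s$, the odds of $\{\theta_1\le b\}$ under $Q_1$ are $h(\xi_s)$. Given the other coordinates, the posterior odds are at most $2eK\,h(\xi_s)$, by Lemma~\ref{lem:insert}. If the other coordinates are all at most $b$, then $\theta_1>b$ implies $A_t=1$. Hence
\[
\PP_t\Big(\max_j\theta_j(t)\le b\Big)\le2eK\,h(\xi_{n_1(t)})\,\PP_t(A_t=1).
\]
Arm $1$ is played at most once for each value of $n_1(t)$. So, for any deterministic thresholds $\zeta_s\in[0,\infty]$,
\begin{equation}\label{eq:odds}
U(\epsilon)\le T\,\PP(\exists s\ge1:\xi_s>\zeta_s)+2eK\sum_{s\ge1}\EE\big[h(\xi_s)\ind\{\xi_s\le\zeta_s\}\big].
\end{equation}

By Lemma~\ref{lem:conc}, $\PP(\xi_s>x)\le2e^{-(x+\epsilon\sqrt s)^2/2}$ for $x>-\epsilon\sqrt s$. For $x\le0$ we have $h(x)\le2\Phi(x)\le e^{-x^2/2}$. Splitting at $x=-\epsilon\sqrt s/2$ gives $\EE\,h(\min\{\xi_s,0\})\le3e^{-s\epsilon^2/8}$.

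For $x\ge0$ we have $1-\Phi(x)\ge\varphi(x)/(1+x)$, because the difference is nonincreasing and tends to $0$. Thus $h'(x)=\varphi(x)/(1-\Phi(x))^2\le\sqrt{2\pi}(1+x)^2e^{x^2/2}$. It follows that
\begin{align}
\EE\big[h(\xi_s)\ind\{\xi_s\le\zeta_s\}\big]
&\le\EE\,h(\min\{\xi_s,0\})+\int_0^{\zeta_s}h'(x)\,\PP(\xi_s>x)\dd x\notag\\
&\le3e^{-s\epsilon^2/8}+2\sqrt{2\pi}\,e^{-s\epsilon^2/2}\int_0^{\zeta_s}(1+x)^2e^{-x\epsilon\sqrt s}\dd x.\label{eq:moment}
\end{align}
With $\zeta_s=\infty$, the first term of \eqref{eq:odds} vanishes and \eqref{eq:moment} is summable in $s$. So $U(\epsilon)$ is bounded in $T$.

Now let $\epsilon\ge\sqrt{K/T}$ and $L=1+\log(T\epsilon^2/K)$. Choose $\zeta_s=2\sqrt{\log^+(2T/(Ks))}$, and put $l_i=\log^+(T/(K2^i))$. For $2^i\le s<2^{i+1}$, the event $\xi_s>\zeta_s$ implies $\hat\mu_{1s}\le\mu_1-\epsilon-\sqrt{2l_i/2^i}$. Lemma~\ref{lem:conc} gives
\[
\PP(\exists s\ge1:\xi_s>\zeta_s)\le\sum_{i\ge0}2e^{-l_i-2^i\epsilon^2/2}\le\frac{2K}T\sum_{i\ge0}2^ie^{-2^i\epsilon^2/2}\le\frac{8K}{T\epsilon^2}.
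\]
Also $\zeta_s^2\le4L(1+\log^+(1/(s\epsilon^2)))$. Therefore \eqref{eq:moment} is at most $CL^{3/2}H(s\epsilon^2)$, where
\[
H(u)=\big(1+\log^+(1/u)\big)^{3/2}e^{-u/8}.
\]
This function is decreasing and integrable on $(0,\infty)$, so $\sum_{s\ge1}H(s\epsilon^2)\le\epsilon^{-2}\int_0^\infty H$. Substituting in \eqref{eq:odds} gives $U(\epsilon)\le CKL^{3/2}/\epsilon^2$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
If $j\in S$ satisfies (a), Lemma~\ref{lem:insert} gives
\[
\PP(\theta_j\ge10)\le2eK\,Q_j([10,\infty))\le eK\,e^{-\lambda_j}\le3e^{-L}/K.
\]
These arms contribute at most $3e^{-L}$ in total. If $|S|\le3$ or $W<K+2L$, every safe arm satisfies (a) and we are done. So assume that $|S|\ge4$ and $W\ge K+2L$.

Let $M$ be the fence. Write $Q=\prod_jQ_j$, $Q_{-j}=\prod_{i\ne j}Q_i$ and $Z=\int\rho\dd Q\ge1$.

\medskip\noindent\textbf{Step 1: the fence is not too low.}
Let $Y=\#\{j:\theta_j>-2\}$. The terms $w_k(\theta)$ with $\theta_{(k)}\le-2$ have $k>Y$, so their sum is at most $2e^{K/2}K^{-Y}$. With $p_j=Q_j((-\infty,-2])$, independence under $Q$ gives
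\[
\PP(M\le-2)\le2e^{K/2}\prod_{j=1}^K\Big(p_j+\frac{1-p_j}K\Big).
\]
Every factor is at most $1$. For an arm with $|m_j|\le1$, let $v_j=\exp(-\frac12\min\{\lambda_j,\log K\})$. Then $p_j\le v_j/2$ and $v_j\ge K^{-1/2}\ge2/(K+1)$. Its factor is therefore at most $v_j/2+(1-v_j/2)/K\le v_j$. Hence
\begin{equation}\label{eq:step1}
\PP(M\le-2)\le2e^{(K-W)/2}\le2e^{-L}.
\end{equation}

\medskip\noindent\textbf{Step 2: most samples in $S$ are not too low.}
Let $j\in S$. Applying both inequalities of \eqref{eq:below} with $b=-2$,
\begin{align*}
Z\,\PP(M>-2,\ \theta_j<-3)&\le e\,Q_j((-\infty,-3))\int V_{-2}(y)\,Q_{-j}(\mathrm dy),\\
Z&\ge Q_j((-\infty,-2))\int V_{-2}(y)\,Q_{-j}(\mathrm dy).
\end{align*}
The density $q_j$ of $Q_j$ satisfies $q_j(x-1)\le e^{-\lambda_j}q_j(x)$ for $x\le-2$, because $m_j\ge-1$. So $\PP(M>-2,\ \theta_j<-3)\le3e^{-L}$. By Markov's inequality,
\begin{equation}\label{eq:step2}
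\PP\big(M>-2,\ \#\{j\in S:\theta_j<-3\}>|S|/2\big)\le6e^{-L}.
\end{equation}

\medskip\noindent\textbf{Step 3: moving the winning sample down.}
Put $N=|S|/4\ge1$. Outside the events in \eqref{eq:step1} and \eqref{eq:step2}, at least $|S|/2-1\ge N$ arms other than $A$ have samples in $[-3,\infty)$. It therefore remains to sum, over the arms $j\in S$ satisfying (b), the probabilities of
\[
E_j=\big\{A=j,\ \theta_j\ge10,\ M>-4,\ \#\{i\ne j:\theta_i\ge-3\}\ge N\big\}.
\]
Let $J=[-5,-4]$ and $N_J=\#\{i:\theta_i\in J\}$. With the convention $0/0=0$, we claim that
\begin{equation}\label{eq:claim}
\PP(E_j)\le\frac{7K}N\,e^{-\lambda_j}\,\EE\bigg[\frac{\ind\{\theta_j\in J\}}{N_J}\bigg].
\end{equation}

Fix the set $y$ of coordinates other than $\theta_j$, and suppose that at least $N$ of its points lie in $[-3,\infty)$. Let $r=|y\cap J|$. For $x\ge y_{(1)}$ define
\[
g(x)=\int_{y_{(1)}}^x\frac{\mathrm dz}{(z+5)^2}.
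\]
Since $y_{(1)}\ge-3$, we have $0\le g\le1/2$. Consider a pair $u,v\in y$ with $u\in J$ and $v\ge-3$. When $z$ increases from $y_{(1)}$ to $x$, the fraction of this pair in \eqref{eq:prior} decreases by
\[
(v-u)\int_{y_{(1)}}^x\frac{\mathrm dz}{(z-u)^2}\ge g(x).
\]
There are at least $rN$ such pairs, and no other fraction increases. Thus, with $\gamma=rN/K$,
\[
e^{F(x,y)}\le w_1(y)\,e^{-\gamma g(x)}\le V_{-4}(y)\,e^{-\gamma g(x)}.
\]
By \eqref{eq:above}, for $x>y_{(1)}$,
\begin{equation}\label{eq:force}
V_{-4}(y\cup\{x\})\le e\,V_{-4}(y)\big(e^{-\gamma g(x)}+1/K\big).
\end{equation}

Next we compare likelihoods. For $x\ge10$ we have $\frac12((x-1)^2-36)\ge1+2\log(x+5)$. Since $|m_j|\le1$, $\lambda_j\ge1$ and $J$ has length $1$,
\begin{equation}\label{eq:lik}
q_j(x)\le e^{-\lambda_j((x-1)^2-36)/2}\min_Jq_j\le\frac{e^{-\lambda_j}Q_j(J)}{(x+5)^2}.
\end{equation}
Multiply \eqref{eq:force} and \eqref{eq:lik}, integrate, and use $g'(x)=(x+5)^{-2}$. This gives
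\begin{align*}
\int_{\max\{10,\,y_{(1)}\}}^\infty V_{-4}(y\cup\{x\})\,q_j(x)\dd x
&\le e^{1-\lambda_j}Q_j(J)\,V_{-4}(y)\int_0^{1/2}\Big(e^{-\gamma u}+\frac1K\Big)\dd u\\
&\le\frac{7K}N\,e^{-\lambda_j}\,\frac{Q_j(J)\,V_{-4}(y)}{r+1}\\
&\le\frac{7K}N\,e^{-\lambda_j}\int_J\frac{\rho(y\cup\{x\})}{r+1}\,q_j(x)\dd x.
\end{align*}
For the second line, $\int_0^{1/2}e^{-\gamma u}\dd u$ is $1/2$ if $r=0$ and at most $K/(rN)$ otherwise. In both cases it is at most $2K/(N(r+1))$. Also $1/(2K)\le K/(2N(r+1))$ and $\frac52e\le7$. The third line follows from \eqref{eq:below} with $b=-4$ and from $V_{-4}\le\rho$.

When $\theta_j\in J$, we have $N_J=r+1$. Integrating over the admissible $y$ with respect to $Q_{-j}$ and dividing by $Z$ proves \eqref{eq:claim}.

Finally, $\sum_j\ind\{\theta_j\in J\}/N_J\le1$. Summing \eqref{eq:claim} over the arms $j\in S$ satisfying (b) gives
\[
\sum_j\PP(E_j)\le\frac{28K}{|S|}\Big(\frac{|S|}{3K}\Big)^2e^{-L}\le4e^{-L}.
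\]
Together with \eqref{eq:step1}, \eqref{eq:step2} and the arms satisfying (a), the total is at most $(4+2+6+3)e^{-L}=15e^{-L}$. \qed

\begin{thebibliography}{99}
\bibitem[Agrawal and Goyal(2013)]{agrawal2013} S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013.
\bibitem[Agrawal and Goyal(2017)]{agrawal2017} S.~Agrawal and N.~Goyal. Near-optimal regret bounds for Thompson sampling. \emph{Journal of the ACM}, 64(5), 2017.
\bibitem[Audibert and Bubeck(2009)]{audibert2009} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.
\bibitem[Bian and Jun(2022)]{bian2022} J.~Bian and K.-S.~Jun. Maillard sampling: Boltzmann exploration done optimally. In \emph{AISTATS}, 2022.
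\bibitem[Bubeck and Liu(2013)]{bubeck2013} S.~Bubeck and C.-Y.~Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. In \emph{NeurIPS}, 2013.
\bibitem[Degenne and Perchet(2016)]{degenne2016} R.~Degenne and V.~Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. In \emph{ICML}, 2016.
\bibitem[Honda and Takemura(2014)]{honda2014} J.~Honda and A.~Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. In \emph{AISTATS}, 2014.
\bibitem[Jin et~al.(2021)]{jin2021} T.~Jin, P.~Xu, J.~Shi, X.~Xiao and Q.~Gu. MOTS: Minimax optimal Thompson sampling. In \emph{ICML}, 2021. arXiv:2003.01803.
\bibitem[Jin et~al.(2022)]{jin2022} T.~Jin, P.~Xu, X.~Xiao and A.~Anandkumar. Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. In \emph{NeurIPS}, 2022. arXiv:2206.03520.
\bibitem[Jin et~al.(2023)]{jin2023} T.~Jin, X.~Yang, X.~Xiao and P.~Xu. Thompson sampling with less exploration is fast and optimal. In \emph{ICML}, 2023.
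\bibitem[Kaufmann et~al.(2012)]{kaufmann2012} E.~Kaufmann, N.~Korda and R.~Munos. Thompson sampling: An asymptotically optimal finite-time analysis. In \emph{ALT}, 2012.
\bibitem[Lai and Robbins(1985)]{lai1985} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.
\bibitem[Lattimore(2018)]{lattimore2018} T.~Lattimore. Refining the confidence level for optimistic bandit strategies. \emph{Journal of Machine Learning Research}, 19, 2018.
\bibitem[Li and Chapelle(2012)]{li2012} L.~Li and O.~Chapelle. Open problem: Regret bounds for Thompson sampling. In \emph{COLT}, 2012.
\bibitem[Liu and Li(2016)]{liu2016} C.-Y.~Liu and L.~Li. On the prior sensitivity of Thompson sampling. In \emph{ALT}, 2016.
\bibitem[M\'enard and Garivier(2017)]{menard2017} P.~M\'enard and A.~Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. In \emph{ALT}, 2017.
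\bibitem[Qin et~al.(2025)]{qin2025} H.~Qin, K.-S.~Jun and C.~Zhang. Achieving adaptivity and optimality for multi-armed bandits using exponential Kullback--Leibler Maillard sampling. arXiv:2502.14379, 2025.
\bibitem[Thompson(1933)]{thompson1933} W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25:285--294, 1933.
\bibitem[Wang(2026)]{wang2026} K.~Wang. MINTS: Minimalist Thompson sampling. arXiv:2606.01655, 2026.
\end{thebibliography}
\end{document}
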